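\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\prv}{\mathsf{prev}}
\newcommand{\eps}{\varepsilon}

\title{Well-separated clusters of sliding windows are periodic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keogh and Lin claimed that clustering the sliding windows of a timeseries is meaningless for essentially every timeseries.
We prove a form of this claim with no model for the data, and we determine the exceptions.
If the windows of length $w\geq4k^2$ form $k$ well-separated clusters, then the time shift permutes the clusters, and the centroids are close to the cyclic shifts of periodic patterns whose periods sum to $k$.
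Every such family of patterns occurs, and our separation threshold is optimal up to a constant.
We also give versions for clusterings with no separation and for clusters of arbitrary shape.
\end{abstract}

\section{Introduction}

A popular way to look for the recurring shapes in a timeseries $x(0),\ldots,x(m-1)$ is to form all of its windows
\[
x_s:=\left[\begin{array}{cccc}x(s)&x(s+1)&\cdots&x(s+w-1)\end{array}\right],
\]
cluster them with $k$-means, and read off the centroids.
Keogh and Lin~\cite{KeoghL:05} argued that this cannot work, because the clusters must obey a hidden constraint that real data will not satisfy.
Their experiments are persuasive, but the constraint they proved concerns only the mean of \emph{all} the windows, which is nearly constant.
It says nothing about an individual cluster.

Later theory has explained particular failures.
Id\'e~\cite{Ide:06} and Fujimaki, Hirose and Nakata~\cite{FujimakiHN:08} used translation symmetry and Fourier analysis to account for sinusoidal centroids.
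Alexeev, Luo, Mixon and Zhang~\cite{AlexeevLMZ:25} proved that spectral clustering gives flat centroids for slowly varying data when $k=2$, and sinusoidal centroids for a noisy sine wave when $k=3$.
They also showed that intervals minimize the expected $k$-means objective of a random walk, and they asked whether meaningless clustering always comes from an approximate symmetry.
These results leave room for other timeseries on which the method works as intended.
So which timeseries have windows that really do form clusters, and what can the centroids be?

We answer this in Section~2: well-separated clusters can only record periodic regimes and the phase within each.
The separation we need is implied by the standard hypotheses under which $k$-means provably succeeds~\cite{AwasthiS:12,KumarK:10,OstrovskyRSS:06}, and also by a sharp elbow in the $k$-means cost curve.
Section~3 drops the separation.
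There we bound the distance from \emph{each} centroid of \emph{any} clustering to a periodic vector, and we take up the symmetry question of~\cite{AlexeevLMZ:25}.
Section~4 treats clusters of any shape, found by any algorithm, and allows the windows to be normalized.

The noiseless ancestor of these results is the theorem of Morse and Hedlund~\cite{MorseH:38} that a bi-infinite sequence with at most $w$ distinct windows of length $w$ is periodic.
Its proof proceeds one symbol at a time, which would let errors accumulate across the window.
Our constants do not depend on $w$.
A related robust statement, for a single pattern with many approximate occurrences in Hamming distance, appears in~\cite{BringmannKW:19,CharalampopoulosKW:20}.

We write $[p]:=\{0,\ldots,p-1\}$, and $\|u\|_J$ is the Euclidean norm of $u$ on an interval $J$ of integers.
A \emph{clustering} is a partition $C_1\sqcup\cdots\sqcup C_k=[n]$ of the window indices into $k\geq2$ nonempty sets.
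It has sizes $n_i$, centroids $\mu_i$, labels $c(s)$, and $\cost:=\sum_s\|x_s-\mu_{c(s)}\|^2$.
The least cost achievable with at most $j$ clusters is $\opt_j$.
Sections~2 and~3 allow either of two conventions:
\begin{itemize}
\item
\emph{Ordinary windows:} $n=m-w+1$, and every cluster has at least $w$ members.
(Some such assumption is needed, since a spike at the final time makes the last window a cluster by itself.)
\item
\emph{Wrapped windows:} time is read modulo $m$, $n=m$, and clusters may have any size.
Appending $w-1$ zeros to $x$ gives the zero-padded windows of~\cite{AlexeevLMZ:25} as a special case.
\end{itemize}

\section{The time shift permutes well-separated clusters}

Suppose a timeseries reads $0,1,1,0,1,1,\ldots$ for a long time, and then $5,5,5,\ldots$ for a long time.
Apart from a few at the junction, its windows form four perfect clusters.
Advancing time by one step cycles three of them and fixes the fourth.

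More generally, take any permutation $\sigma$ of $\{1,\ldots,k\}$ and any numbers $f(1),\ldots,f(k)$ for which the vectors
\begin{equation}
\label{eq.patterns}
\nu_i(t):=f(\sigma^t(i)),\qquad t\in[w],
\end{equation}
are distinct.
Each cycle of $\sigma$ gives a periodic sequence.
Concatenate $N$ periods of each one.
As $N\to\infty$, each $\nu_i$ occurs as a window $N+O(1)$ times, and only $O(1)$ other windows occur.
We will show that, up to small errors, there are no other well-separated clusterings.

To measure separation, let $g$ be the largest decrease in cost obtainable by splitting one cluster in two (or zero if all clusters are singletons), and put
\[
E:=\min\{kg,\cost\},
\qquad
\Delta_i:=\sqrt{E/n_i}.
\]
We think of $\Delta_i$ as the radius of the $i$th cluster.
Thanks to the term $kg$, it discounts noise that is spread over many directions.

\begin{theorem}
\label{thm.main}
Take any timeseries, any $w\geq4k^2$, and any clustering of its windows such that
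\[
\|\mu_i-\mu_j\|>K(\Delta_i+\Delta_j)\qquad\text{for all }i\neq j,
\]
where $K\geq30$.
Then there is a permutation $\sigma$ of $\{1,\ldots,k\}$ with the following properties.
\begin{itemize}
\item[(a)]
For every $i$ and every integer $0\leq h\leq w/4$, at most $(12/K)^2n_i$ of the indices $s\in C_i$ have $s+h$ in a cluster other than $C_{\sigma^h(i)}$.
\item[(b)]
There are numbers $f(1),\ldots,f(k)$ for which the vectors~\eqref{eq.patterns} satisfy $\|\mu_i-\nu_i\|\leq22\Delta_i$ for every $i$.
\end{itemize}
\end{theorem}

Thus the $kw$ coordinates of the centroids are essentially determined by $k$ numbers and a permutation.
In the construction above, the cost stays bounded and $\Delta_i\to0$, so no family of distinct patterns~\eqref{eq.patterns} can be excluded.
For a finely sampled signal, consecutive windows in each cluster usually share a label, and then (a) forces $\sigma$ to be the identity.
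In that case the centroids are flat and the labels persist over long stretches of time.
These are two of the failures seen in~\cite{AlexeevLMZ:25}, and for such signals, every well-separated clustering exhibits both.

Our hypothesis is implied by the center separation condition of Awasthi and Sheffet~\cite{AwasthiS:12}.
They use the same radius with $\|R\|_{\mathrm{op}}^2$ in place of $g$, where $R$ has columns $x_s-\mu_{c(s)}$, and they suggest the constant $100$.
Splitting a cluster into $S$ and $S'$ decreases the cost by $\|Rv\|^2$, where $v$ is the unit vector proportional to $1_S/|S|-1_{S'}/|S'|$, and so $g\leq\|R\|_{\mathrm{op}}^2$.
As shown in~\cite{AwasthiS:12}, their condition in turn follows from those of~\cite{KumarK:10,OstrovskyRSS:06} with suitable constants.

The theorem also applies to the elbow method, which picks $k$ so that the $k$th cluster helps much more than the next one does.

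\begin{corollary}
\label{cor.elbow}
Suppose $w\geq4k^2$ and
\[
\opt_{k-1}-\opt_k>1800\min\big\{k(\opt_k-\opt_{k+1}),\ \opt_k\big\}.
\]
Then every optimal clustering into $k$ clusters satisfies (a) and (b) with $K=30$.
\end{corollary}

\begin{proof}
Since $g\leq\opt_k-\opt_{k+1}$, the right-hand side is at least $1800E$.
Merging $C_i$ and $C_j$ increases the cost by $\frac{n_in_j}{n_i+n_j}\|\mu_i-\mu_j\|^2$, which must be at least $\opt_{k-1}-\opt_k$.
Hence $\|\mu_i-\mu_j\|^2>1800(\Delta_i^2+\Delta_j^2)\geq900(\Delta_i+\Delta_j)^2$.
\end{proof}

The factor $k$ in the corollary and in the definition of $E$ is necessary.
To see this, let $w$ be a multiple of $2k$.
For $a,b\in\mathbb{Z}/k\mathbb{Z}$, consider the indicator vector of the positions congruent to $2a$ or $2b+1$ modulo $2k$.
The time shift permutes these $k^2$ patterns by $(a,b)\mapsto(b,a-1)$, so the construction above gives timeseries whose windows are asymptotically uniform over them.
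Up to scale, the limiting problem is to cluster the points $e_a\oplus e_b$.

A set $S$ of these points costs at least $|S|-1$, with equality exactly when $a$ or $b$ is constant on $S$.
Thus $\opt_k=k^2-k$ and $\opt_{k+1}=k^2-k-1$, and an optimal clustering into $k$ clusters sorts by $a$ or by $b$.
The centered scatter matrix has eigenvalue $k$ with multiplicity $2k-2$, while $k-1$ centroids lie in an affine space of dimension $k-2$, so $\opt_{k-1}\geq k^2$.
It follows that
\[
\opt_{k-1}-\opt_k\geq k(\opt_k-\opt_{k+1}),
\qquad
\|\mu_i-\mu_j\|=\sqrt2=\tfrac{1}{\sqrt2}(\Delta_i+\Delta_j).
\]
Yet the labels of consecutive windows are asymptotically independent, so (a) fails for every $\sigma$.
Hence for every $k$, the constants $30$ and $1800$ cannot be lowered below $1/\sqrt2$ and $1$, respectively.

The proof of Theorem~\ref{thm.main} compares centroids along their overlaps.
For $u,v\in\mathbb{R}^w$ and $|h|<w$, define
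\[
d_h(u,v):=\bigg(\sum_{t\,:\,t,\,t+h\in[w]}\big(u(t+h)-v(t)\big)^2\bigg)^{1/2}.
\]
Then $d_h(x_s,x_{s+h})=0$ and $d_{-h}(u,v)=d_h(v,u)$.
For $h,h'\geq0$, the triangle inequality gives
\begin{equation}
\label{eq.triangle}
d_{h+h'}(u,z)\leq d_h(u,v)+d_{h'}(v,z).
\end{equation}
Put $\eps_i:=\frac52\Delta_i$.
The first lemma says that the set of centroids is nearly closed under shifts, with an error that does not grow with the shift.

\begin{lemma}
\label{lem.overlap}
For every clustering, every $i$, and every $|h|\leq w/4$,
\[
\sum_{s\in C_i\,:\,x_{s+h}\text{ exists}}d_h(\mu_i,\mu_{c(s+h)})^2\leq4E.
\]
In particular, $d_h(\mu_i,\mu_j)\leq\eps_i$ for some $j$.
\end{lemma}

\begin{proof}
Write $\mu_S$ for the mean of the windows indexed by $S$.
For a nonempty subset $S$ of a cluster $C_l$,
\begin{equation}
\label{eq.subset}
|S|\,\|\mu_S-\mu_l\|^2\leq\min\Big\{g,\ \sum_{s\in S}\|x_s-\mu_l\|^2\Big\}.
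\end{equation}
Indeed, splitting off a proper subset $S$ decreases the cost by at least the left-hand side, and the second bound is Jensen's inequality.
Let $S_j:=\{s\in C_i:s+h\in C_j\}$.
If $S_j$ is nonempty, then $d_h(\mu_{S_j},\mu_{S_j+h})=0$, and so
\[
|S_j|\,d_h(\mu_i,\mu_j)^2\leq2|S_j|\,\|\mu_{S_j}-\mu_i\|^2+2|S_j|\,\|\mu_{S_j+h}-\mu_j\|^2.
\]
Sum over $j$.
The first bound in~\eqref{eq.subset} gives $4kg$.
The second gives $4\cdot\cost$, since the sets $S_j$ are disjoint.
Finally, the sum in the lemma has at least $\frac34n_i$ terms under either convention, so one term is at most $\frac{16}{3}\Delta_i^2\leq\eps_i^2$.
\end{proof}

We would like this $j$ to be unique.
The obstacle is that two centroids might differ only near an edge, which $d_h$ does not see.
The second lemma rules this out for vectors with long approximate periods.

\begin{lemma}
\label{lem.edge}
Let $1\leq h\leq a,b\leq r$ and $h+2r\leq w$.
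If $u,v\in\mathbb{R}^w$ satisfy $\|u-u(\cdot-a)\|_{[r,w)}\leq\alpha$ and $\|v-v(\cdot-b)\|_{[r,w)}\leq\beta$, then
\[
\|u-v\|\leq4\|u-v\|_{[0,w-h)}+2(\alpha+\beta).
\]
\end{lemma}

\begin{proof}
For $t\in[w-h,w)$, let $(Dz)(t):=z(t)-z(t-a)-z(t-b)+z(t-a-b)$.
Then $(Du)(t)$ is the difference between the values of $u-u(\cdot-a)$ at $t$ and at $t-b\geq r$, so $\|Du\|\leq2\alpha$.
Likewise $\|Dv\|\leq2\beta$.
The points $t-a$, $t-b$ and $t-a-b$ all lie in $[0,w-h)$.
Thus $z:=u-v$ satisfies $\|z\|_{[w-h,w)}\leq3\|z\|_{[0,w-h)}+\|Dz\|$.
Now add $\|z\|_{[0,w-h)}$ to both sides.
\end{proof}

The two lemmas feed each other.
Long periods make the shifts unique, and unique shifts produce longer periods.
At each step, Lemma~\ref{lem.overlap} resets the error.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Put $\kappa:=K/10-1$, so that $\kappa\geq K/15\geq2$.
We construct $\sigma$ and prove by induction on $1\leq h\leq w/4$ that for all $i$ and $j$,
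\begin{equation}
\label{eq.induction}
d_h(\mu_i,\mu_j)\leq\min\{\eps_i,\eps_j\}\ \text{ if }j=\sigma^h(i),
\qquad
d_h(\mu_i,\mu_j)>\kappa\max\{\eps_i,\eps_j\}\ \text{ otherwise.}
\end{equation}
Fix $h$, and assume~\eqref{eq.induction} for all smaller positive shifts.

\emph{Step 1: Every centroid has a long approximate period.}
Let $r:=k^2$ if $h\leq k$, and $r:=h+k$ otherwise.
Since $w\geq4k^2\geq8k$, we have $h+2r\leq w$ in both cases.
We claim that for each $i$, there is an integer $a\in[h,r]$ with
\[
\|\mu_i-\mu_i(\cdot-a)\|_{[r,w)}\leq2\eps_i.
\]
If $h\leq k$, apply Lemma~\ref{lem.overlap} to the $k+1$ shifts $0,k,2k,\ldots,k^2$.
Two of them, say $h_1<h_2$, give the same $j$, and then $a:=h_2-h_1$ works.
If $h>k$, let $q$ be the length of the cycle of $\sigma$ through $i$, and let $a$ be the least multiple of $q$ with $a\geq h$.
Both $q$ and $a-q$ are positive multiples of $q$ below $h$, so~\eqref{eq.triangle} and~\eqref{eq.induction} give $d_a(\mu_i,\mu_i)\leq2\eps_i$.

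\emph{Step 2: The truncated centroids are separated.}
Let $u_i$ and $v_i$ be the restrictions of $\mu_i$ to $[h,w)$ and $[0,w-h)$, viewed in $\mathbb{R}^{w-h}$, so that $d_h(\mu_i,\mu_j)=\|u_i-v_j\|$.
For $i\neq j$, Step~1 and Lemma~\ref{lem.edge} give
\[
\tfrac{2K}{5}(\eps_i+\eps_j)<\|\mu_i-\mu_j\|\leq4\|v_i-v_j\|+4(\eps_i+\eps_j).
\]
The same argument applies with time reversed, using negative shifts in Lemma~\ref{lem.overlap}.
Therefore
\begin{equation}
\label{eq.truncated}
\|v_i-v_j\|>\kappa(\eps_i+\eps_j),
\qquad
\|u_i-u_j\|>\kappa(\eps_i+\eps_j).
\end{equation}

\emph{Step 3: The shift by $h$ matches the centroids.}
By Lemma~\ref{lem.overlap} for $h$ and $-h$, there are maps $\nxt$ and $\prv$ with
\[
\|u_i-v_{\nxt(i)}\|\leq\eps_i,
\qquad
\|u_{\prv(j)}-v_j\|\leq\eps_j.
\]
By~\eqref{eq.truncated}, $\nxt$ is injective, and hence a permutation.
We claim that $\prv$ is its inverse.
Let $j:=\nxt(i)$, $i':=\prv(j)$ and $j':=\nxt(i')$.
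If $i'\neq i$, then $j'\neq j$, and so
\[
2(\eps_i+\eps_{i'})<\|u_i-u_{i'}\|\leq\eps_i+\eps_j,
\qquad
2(\eps_j+\eps_{j'})<\|v_j-v_{j'}\|\leq\eps_j+\eps_{i'}.
\]
These give $\eps_{i'}<\eps_j$ and $\eps_j<\eps_{i'}$, a contradiction.
Thus $\|u_i-v_j\|\leq\min\{\eps_i,\eps_j\}$ whenever $j=\nxt(i)$.
If instead $j\neq\nxt(i)$, then
\[
\|u_i-v_j\|\geq\|v_j-v_{\nxt(i)}\|-\eps_{\nxt(i)}>\kappa\eps_j,
\qquad
\|u_i-v_j\|\geq\|u_i-u_{\prv(j)}\|-\eps_{\prv(j)}>\kappa\eps_i.
\]
This is~\eqref{eq.induction} with $\nxt$ in place of $\sigma^h$.
When $h=1$, we define $\sigma:=\nxt$.
When $h>1$, take $j:=\sigma^h(i)$ and note that
\[
d_h(\mu_i,\mu_j)\leq d_{h-1}(\mu_i,\mu_{\sigma^{h-1}(i)})+d_1(\mu_{\sigma^{h-1}(i)},\mu_j)\leq\eps_i+\eps_j\leq\kappa\max\{\eps_i,\eps_j\}.
\]
This forces $j=\nxt(i)$ and completes the induction.

For (a), the case $h=0$ is trivial.
For $h\geq1$, each offending $s$ contributes more than $\kappa^2\eps_i^2\geq(K/6)^2E/n_i$ to the sum in Lemma~\ref{lem.overlap}.
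That sum is at most $4E$, so there are at most $(12/K)^2n_i$ such $s$ (and none if $E=0$).

For (b), let $j$ lie in the cycle through $i$, say $j=\sigma^h(i)$ with $0\leq h<k\leq w/8$.
The window $x_{s+h}$ exists for all but at most $n_i/8$ of the $s\in C_i$, so (a) gives $n_j\geq(\frac78-\frac{4}{25})n_i$.
Hence $\eps_j\leq\frac65\eps_i$.
Every positive integer below $w$ is a sum of at most five positive integers that are at most $w/4$.
So~\eqref{eq.triangle} and~\eqref{eq.induction} give $d_h(\mu_i,\mu_{\sigma^h(i)})\leq6\eps_i$ for all $|h|<w$.
Define
\[
f(j):=\frac1w\sum_{t'\in[w]}\mu_{\sigma^{-t'}(j)}(t').
\]
By Jensen's inequality,
\[
\|\mu_i-\nu_i\|^2
\leq\frac1w\sum_{t,t'\in[w]}\big(\mu_i(t)-\mu_{\sigma^{t-t'}(i)}(t')\big)^2
=\frac1w\sum_{|h|<w}d_h(\mu_i,\mu_{\sigma^h(i)})^2
\leq72\eps_i^2
\leq(22\Delta_i)^2.
\qedhere
\]
\end{proof}

\section{Aperiodic centroids come from loose clusters}

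Consider $x(t)=\cos\frac{2\pi t}{k+1}$, with $w$ a multiple of $(k+1)!$ and $n$ a large multiple of $k+1$.
The windows are evenly distributed over the vertices of a regular $(k+1)$-gon of radius $\sqrt{w/2}$.
Form $k$ clusters by merging two adjacent vertices.
Each of the other clusters has $\Delta_i\leq\sqrt{w}\sin\frac{\pi}{k+1}$, and its centroid is orthogonal to every vector of period at most $k$.
Its distance from each such vector is therefore at least $\sqrt{w/2}\geq k\Delta_i/5$.
Up to a constant, no clustering of any timeseries gets further from periodicity than this.

\begin{theorem}
\label{thm.general}
Take any timeseries, any $w\geq10k$, any clustering of its windows, and any $i$.
\begin{itemize}
\item[(a)]
Some vector $v$ of period at most $k$ satisfies $\|\mu_i-v\|\leq800k\Delta_i$.
\item[(b)]
Suppose the windows are wrapped, and let $L$ be an integer with $k<L\leq w/5$.
Then there are $1\leq q\leq k$ and $h\in[L]$ such that the clustering $C_1+h,\ldots,C_k+h$ costs at most $\cost+\frac{L}{w}\opt_1$, while its $i$th centroid $\mu_i'$ satisfies
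\[
\min_j\|\mu_i'-\mu_j\|\geq\frac{1}{18k}\,\|\mu_i(\cdot+a)-\mu_i\|_{[L,w-a)}
\]
for every multiple $a$ of $q$ with $0<a\leq L$.
\end{itemize}
\end{theorem}

Part (a) is a hidden constraint on each individual centroid.
A centroid can display an aperiodic shape only if the radius of its cluster is at least a constant times $1/k$ of the size of that shape.

Part (b) concerns meaninglessness in the sense of~\cite{AlexeevLMZ:25}, where clusterings of nearly equal cost have different centroids.
Take $L\ll w$.
For every timeseries, the shifts by less than $L$ are approximate symmetries of the objective.
They move a centroid away from all of the original centroids, unless that centroid is nearly $q$-periodic at the scale $L$.
So a symmetry always makes fine aperiodic detail irreproducible.
At coarse scales, irreproducibility needs no symmetry.
Take three long constant stretches at heights $0$, $1$ and $3$, with lengths in the ratio $16:4:1$.
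For $k=2$, merging the first two and merging the last two have asymptotically equal cost, since $\frac{16\cdot4}{20}\cdot1^2=\frac{4\cdot1}{5}\cdot2^2$, but no isometry permutes the three levels nontrivially.

The proof uses two lemmas.
The first is a standard fact in the spirit of Fine and Wilf~\cite{FineW:65}.

\begin{lemma}
\label{lem.graph}
Let $D\subseteq(-L,L)$ be a symmetric set of integers that contains $0$ and a nonzero element, and let $\ell\geq2L$.
Join $t,t'\in[\ell]$ when $t-t'\in D$.
Then any two vertices that are congruent modulo $\gcd D$ are connected by a path of length at most $3\ell/|D\cap[L]|$.
\end{lemma}

\begin{proof}
Write $t'-t$ as a sum of nonzero elements of $D$, and take these steps from $t$ in the following order.
While steps of both signs remain, step up if the current position is below $L$, and step down otherwise.
After that, move monotonically to $t'$.
This walk stays in $[\ell]$.
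Now let $p_0,\ldots,p_N$ be a shortest path.
The closed neighborhoods of $p_0,p_3,p_6,\ldots$ are disjoint.
Each has at least $|D\cap[L]|$ elements, since we may add the elements of $D\cap[L]$ to a vertex below $L$ and subtract them from any other vertex.
Hence $\frac N3|D\cap[L]|\leq\ell$.
\end{proof}

\begin{lemma}
\label{lem.periods}
Let $k<L\leq w/5$ and $u\in\mathbb{R}^w$.
Suppose that for each $h\in[L]$, there is $j$ with $d_h(u,\mu_j)\leq\eps$.
Then there is $1\leq q\leq k$ such that every multiple $a$ of $q$ with $0<a<w-L$ satisfies
\[
\rho(a):=\|u(\cdot+a)-u\|_{[L,w-a)}\leq9k\eps\cdot\frac{\max\{a+1,2L\}}{L}.
\]
\end{lemma}

\begin{proof}
Color each $h\in[L]$ with such a $j$, and let $D$ be the set of differences of equally colored elements.
The triangle inequality gives $\rho(b)\leq2\eps$ for every positive $b\in D$.
The largest color class shows that $|D\cap[L]|\geq L/k$.
Two of $0,\ldots,k$ share a color, so $q:=\gcd D$ lies between $1$ and $k$.

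Put $\ell:=\max\{a+1,2L\}$.
Lemma~\ref{lem.graph} gives a path $0=p_0,\ldots,p_N=a$ in $[\ell]$ with steps in $D$ and $N\leq3k\ell/L$.
Take $t\in[L,w-a)$.
If $t+\ell\leq w$, we telescope $u(t+a)-u(t)$ along the points $t+p_l$.
Otherwise $\ell=2L$ and $t>3L$, and we telescope along the points $t+a-p_l$.
In both cases, all of the points lie in $[L,w)$.
So $u(\cdot+a)-u$ has norm at most $2N\eps$ on each of these two ranges of $t$, and $\rho(a)\leq2\sqrt2N\eps\leq9k\eps\ell/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.general}]
For (a), put $L:=\lfloor w/5\rfloor\geq2k$ and $I:=[L,w)$, so that $|I|\leq4L+4\leq5L$.
By Lemma~\ref{lem.overlap}, we may apply Lemma~\ref{lem.periods} with $u=\mu_i$ and $\eps=\eps_i$.
It gives $\rho(a)\leq\eta:=45k\eps_i$ for all positive multiples $a<|I|$ of $q$.
Let $v$ be the $q$-periodic vector obtained by averaging $u$ over each residue class in $I$.
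Each class $J$ has at least $\lfloor|I|/q\rfloor$ elements, and there are at most that many multiples $a$.
Thus
\[
\|u-v\|_I^2
=\sum_J\frac{1}{|J|}\sum_{\substack{t,t'\in J\\t<t'}}\big(u(t')-u(t)\big)^2
\leq\frac{1}{\lfloor|I|/q\rfloor}\sum_a\rho(a)^2
\leq\eta^2.
\]
Reversing time gives a vector $v'$ of period $q'\leq k$ with $\|u-v'\|_{[0,w-L)}\leq\eta$.
Then $z:=v-v'$ has $\|z\|_{[L,w-L)}\leq2\eta$.
Choose multiples $a$ of $q$ and $b$ of $q'$ in $[L,L+k)$.
For $t\in[L]$, we have
\[
z(t)=z(t+a)+z(t+b)-z(t+a+b),
\]
and all three arguments on the right lie in $[L,4L)\subseteq[L,w-L)$.
Hence $\|z\|_{[0,L)}\leq6\eta$ and $\|u-v\|_{[0,L)}\leq7\eta$.
Altogether, $\|u-v\|\leq\sqrt{50}\,\eta\leq800k\Delta_i$.

For (b), subtract the mean from $x$, so that $\opt_1=w\|x\|^2$.
Extend each centroid to all $t\in\mathbb{Z}$ by $\mu_j(t):=\frac1{n_j}\sum_{s\in C_j}x(s+t)$.
The centroid of $C_j+h$ is the restriction $\mu_j^{(h)}$ of $\mu_j(\cdot+h)$ to $[w]$.
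The shifted clustering therefore costs
\[
\opt_1-\sum_{t=h}^{h+w-1}e(t),
\qquad\text{where}\qquad
e(t):=\sum_jn_j\mu_j(t)^2.
\]
Jensen's inequality gives $0\leq e(t)\leq\|x\|^2$, so this is at most $\cost+\frac hw\opt_1$.
Choose $h\in[L]$ to maximize $\min_j\|\mu_i^{(h)}-\mu_j\|$, and call the maximum $\eps$.
Since $d_{h'}(\mu_i,\mu_j)\leq\|\mu_i^{(h')}-\mu_j\|$ for every $h'\in[L]$, Lemma~\ref{lem.periods} applies to $u=\mu_i$.
It gives $\rho(a)\leq18k\eps$ for the required $a$.
\end{proof}

\section{Clusters of any shape have periodic labels}

Suppose a timeseries follows one sine wave for a long time and then follows another of a different frequency.
Apart from a few outliers, its windows trace two disjoint loops.
These are good clusters for a density-based method, although their centroids nearly coincide.
So one might hope that another algorithm, perhaps run after a projection that removes noise, could find the shapes that $k$-means misses.
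We now show that any labeling with a gap is nearly periodic in time, however many clusters it has and whatever their shapes.

In this section, windows are ordinary, clusters may have any size, and $x$ may take values in $\mathbb{R}^p$.

\begin{theorem}
\label{thm.gap}
For all $\eps,\gamma\in(0,1]$, there is $Q\leq\exp(O(\eps^{-2}\gamma^{-4}))$ with the following property.
Take any timeseries $x$, any window length, and any linear map $A$ from windows to a Euclidean space with $\|A\|_F\|x\|\leq1$.
Suppose all but at most $n/Q$ of the windows receive a label $c(s)$, and
\[
\|Ax_s-Ax_{s'}\|\geq\gamma\qquad\text{whenever }c(s)\neq c(s').
\]
Then some sequence of period at most $Q$ agrees with $c$ on all but at most $\eps n$ of the labeled windows.
\end{theorem}

For a long timeseries with $|x(t)|\leq1$, apply this to each block of $\Lambda w$ consecutive windows, where $\Lambda\geq1$.
Windows have norm up to $\sqrt w$.
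If the clusters are $\delta\sqrt w$ apart after an orthogonal projection of rank $d$, then we may take $\gamma=\min\{1,\delta/\sqrt{2d\Lambda}\}$.
On every block with few outliers, the labels then repeat with a period that is bounded independently of $w$, even though the contents of the window are replaced $\Lambda$ times over.

This also covers the common practice of normalizing each window to have mean zero and variance one, provided the variances are bounded below.
Indeed, after division by $\sqrt w$, the projection of a normalized window is a Lipschitz function of the rescaled projection, the mean and the mean square of the original window.
All three are linear in the windows of $t\mapsto(x(t),x(t)^2)$, with Frobenius norm $O(\sqrt{d/w})$.

Theorem~\ref{thm.gap} is a relative of the approximate intermediate value theorem of Green and Konyagin~\cite{GreenK:09} for convolutions on $\mathbb{Z}/p\mathbb{Z}$.
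Their basic example also shows that $Q$ must be at least exponential in $1/\gamma$ when $\eps$ is small.
The indicator of half of a cycle of length $n$ has Fourier $\ell^1$-norm $O(\log n)$, so it has the form $s\mapsto Ax_s$ with $\|A\|_F\|x\|=O(\log n)$.
In the proof below, Step~1 resembles the construction of excellent sets by Malliaris and Shelah~\cite{MalliarisS:14}, and Step~2 is the sampling argument of Croot and Sisask~\cite{CrootS:10}.

\begin{proof}[Proof of Theorem~\ref{thm.gap}]
Put
\[
\tau:=\frac{\eps\gamma}{16},\qquad
\alpha:=2^{-4/\tau^2},\qquad
r:=\Big\lceil\frac{33}{\gamma^2}\Big\rceil,\qquad
\beta:=\frac12\Big(\frac\alpha2\Big)^r,\qquad
Q:=\frac{16}{\eps\beta}.
\]
The claim is trivial if $n\leq Q$ or $x=0$.
So assume $n>Q$, and rescale so that $\|x\|=1$ and $\|A\|_F\leq1$.
Let $L$ be the power of two with $\eps n/8<L\leq\eps n/4$.
Then $\beta L>2$ and $n/Q<\alpha L/2$.

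Extend $x$ by zero, and consider the unit vectors $y_h:=x(\cdot+h)$ in $\ell^2(\mathbb{Z};\mathbb{R}^p)$.
For $s\in\mathbb{Z}$, let $B_s$ be the map that applies $A$ to the window starting at $s$.
Then $\|B_s\|_F\leq1$, and $B_sy_h=Ax_{s+h}$ whenever $s+h\in[n]$.

\emph{Step 1: A dense set of shifts that are concentrated in every direction.}
We find $S\subseteq[L]$ with $|S|\geq\alpha L$ whose mean $\overline y:=\mathbb{E}_{h\in S}\,y_h$ satisfies
\begin{equation}
\label{eq.concentrated}
\mathbb{E}_{h\in S}|\langle b,y_h-\overline y\rangle|\leq\tau\|b\|\qquad\text{for every }b.
\end{equation}
Start with $S=[L]$.
If~\eqref{eq.concentrated} fails for a unit vector $b$, split $S$ into equal halves at a median $M$ of $\phi(h):=\langle b,y_h-\overline y\rangle$.
The means of $\phi$ on the halves are $\pm\theta$, where $\theta=\mathbb{E}|\phi-M|\geq|M|$.
Hence $\tau<\mathbb{E}|\phi|\leq2\theta$.
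The means of $y_h$ on the halves are thus $\overline y\pm z$ with $\|z\|>\tau/2$, and one of them has squared norm greater than $\|\overline y\|^2+\tau^2/4$.
Replace $S$ by that half.
Since $\|\overline y\|\leq1$, this happens at most $4/\tau^2$ times.

Put $\psi(s):=B_s\overline y$.
For a standard Gaussian vector $\xi$, we have $\|v\|=\sqrt{\pi/2}\,\mathbb{E}|\langle\xi,v\rangle|$ and $\mathbb{E}\|B_s^*\xi\|\leq\|B_s\|_F$.
So~\eqref{eq.concentrated} with $b=B_s^*\xi$ gives
\begin{equation}
\label{eq.close}
\mathbb{E}_{h\in S}\|Ax_{s+h}-\psi(s)\|\leq2\tau\qquad\text{for every }s\in[n-L].
\end{equation}

\emph{Step 2: Many almost periods of $\psi$.}
Call $(h_1,\ldots,h_r)\in S^r$ good if $\|\frac1r\sum_ly_{h_l}-\overline y\|^2\leq2/r$.
The left-hand side has mean at most $1/r$, so at least half of all tuples are good.
Adding $t\in[L]$ to every entry of a good tuple gives an element of $[2L]^r$.
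By pigeonhole, some element arises in this way for every $t$ in a set $T\subseteq[L]$ with
\[
|T|\geq\frac{L\,|S|^r}{2(2L)^r}\geq\beta L.
\]
The translates $\overline y(\cdot+t)$ for $t\in T$ all lie within $\sqrt{2/r}$ of one vector.
Since $\psi(s+t)=B_s\overline y(\cdot+t)$, it follows that
\begin{equation}
\label{eq.almost}
\|\psi(s)-\psi(s')\|\leq2\sqrt{2/r}<\gamma/2\qquad\text{whenever }s-s'\in T-T.
\end{equation}

\emph{Step 3: The gap turns almost periods into periods.}
Fix $s\in[n-L]$.
By~\eqref{eq.close}, at least half of the $h\in S$ have $\|Ax_{s+h}-\psi(s)\|\leq4\tau\leq\gamma/4$.
Fewer than $|S|/2$ windows are unlabeled, so one of these windows has a label, which we call $\lambda(s)$.
By~\eqref{eq.almost} and the gap, $\lambda(s)=\lambda(s')$ whenever $s-s'\in T-T$.
Since $n-L\geq2L$, Lemma~\ref{lem.graph} shows that $\lambda$ has period
\[
q:=\gcd(T-T)\leq\frac{L}{|T|-1}\leq\frac2\beta\leq Q.
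\]
Extend $\lambda$ periodically to $\mathbb{Z}$.
If $s\in[n-L]$ and $x_{s+h}$ has a label other than $\lambda(s)$, then $\|Ax_{s+h}-\psi(s)\|\geq3\gamma/4$.
By~\eqref{eq.close}, this occurs for at most an $\eps/6$ fraction of the $h\in S$.
So for some $h\in S$, it occurs for at most $\eps n/6$ values of $s$.
Only $L\leq\eps n/4$ indices lie outside $h+[n-L]$, and so $\lambda(\cdot-h)$ is the desired sequence.
\end{proof}

\section{Discussion}

We have shown that a small number of well-separated clusters of sliding windows can describe only periodic regimes and their phases.
Our constants are not optimized, and they are too large to give useful numerical bounds when $k$ is small and the clusters are loose.
Two further questions remain open.

The first concerns the window length in Theorem~\ref{thm.main}.
Some lower bound is needed.
For widely spaced unit impulses, the windows form $k=w+1$ clusters of cost zero, and the shift does not permute them.
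We used $w\geq4k^2$ rather than $w\geq8k$ only to start the induction.
Does a linear bound suffice, as it does in Theorem~\ref{thm.general}?

The second concerns normalized windows.
Theorem~\ref{thm.gap} applies to them, but Theorems~\ref{thm.main} and~\ref{thm.general} do not.
Normalization creates new perfect clusters, since all windows of a linear or exponential trend become equal.
Are periodic patterns combined with such trends the only well-separated normalized centroids?

\end{document}
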